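\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rationale}[theorem]{Rationale}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\dv}{\mathrm{dv}}
\newcommand{\ds}{\mathrm{ds}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\class}{\mathrm{class}}
\newcommand{\depth}{\mathrm{depth}}

\title{A short proof of the surface-to-volume theorem\\
for space-filling curve partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel simulations often split an adaptive grid by cutting a space-filling
curve into pieces, called partitions. The cells of a partition measure its
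work, and its boundary facets measure its communication. Gadouleau and
Weinzierl determined the largest asymptotic ratio of facets to cells when the
number of cells grows superlinearly in the depth. We give a short,
self-contained proof of their theorem. Up to an error linear in the depth,
both counts can be read off the tree of subdivided boxes, and the
maximisation reduces to the inequality $|A\cap B|\le\min\{|A|,|B|\}$. The
proof covers every feasible superlinear volume and does not need the curve to
be continuous. The thresholds in the theorem depend on the class of a cell,
which we take to be its number of boundary facets, as the original proof
does. An appendix shows that the formula can fail under the other description
of the class given in the original paper.
\end{abstract}

\section{Introduction}

A space-filling curve (SFC) puts the cells of a recursively refined grid into
a linear order \cite{Bader}. The grid is obtained from a $d$-dimensional cube
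by repeatedly splitting a cell into $k^d$ equal cells, and the curve
prescribes the order in which these are visited. A run of consecutive cells
is a \emph{partition}. If every processor is given one partition $P$, its
work is roughly proportional to the number $\dv(P)$ of cells and its
communication to the number $\ds(P)$ of boundary facets. One would therefore
like to know how large $\ds(P)/\dv(P)$ can be.

On regular grids one has $\ds(P)=O(\dv(P)^{1-1/d})$ \cite{HW,Z1}, and
Zumbusch obtained estimates of this type for certain families of adaptive
grids \cite{Z2}. No such estimate holds for all adaptive grids: under
repeated refinement at one corner, both counts are linear in the depth.

Gadouleau and Weinzierl \cite[Theorem 6.1]{GW} settled the general case. For
partitions of depth $M$ they found thresholds
$M\ll V_d\ll\dots\ll V_1\ll V_0$, the volumes at which refinement towards
vertices, towards edges, and so on is exhausted. The worst ratio is constant
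between consecutive thresholds and drops by
\[
  \rho:=\frac{k^{d-1}-1}{k^d-1}
\]
after each of $V_d,\dots,V_1$. We reprove this as Theorem~\ref{th:main}, in
the following form: for every volume $V$ with $M\ll V\le k^{dM}$, the worst
ratio is
\[
  \rho\sum_{j=1}^d\min\{1,V_j/V\}+o(1).
\]
The thresholds are defined through the \emph{class} of a cell, which for us
counts its sides on the boundary. Remark~\ref{rem:class} explains how this
relates to \cite{GW}.

The proof in \cite{GW} is the only earlier one that we know of. It brings
partitions into a normal form by two successive refinements, bounds the cost
of each, enumerates the cells of a family of model grids, and evaluates the
thresholds through continuous measures of the boundary. Our proof needs none
of these steps and uses no lemma of \cite{GW}. It does keep several of their
ideas: weighting a subdivision by a class, subdividing high classes first,
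and producing many vertices from a chain of shrinking boxes. That a piece of
a curve has only boundedly many irregularities on each level is a standard
observation, also central in \cite{GW}. The new ingredients are the counting
formula of Theorem~\ref{th:count} and the arguments of
Section~\ref{sec:thresholds}, which separate the thresholds without
evaluating them.

Section~\ref{sec:sketch} outlines the proof and Section~\ref{sec:grids} fixes
the terminology. Section~\ref{sec:count} proves the counting formula,
Section~\ref{sec:thresholds} separates the thresholds, and
Section~\ref{sec:main} states and proves the main theorem. We conclude in
Section~\ref{sec:conclusion}. Appendix~\ref{sec:appendix} concerns the
definition of the class and is not used in the proof.

\section{Sketch of proof strategy}\label{sec:sketch}

Fix the region that a partition covers. The partition is then determined by
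the tree $T$ of boxes that were subdivided to create it. A typical
subdivision adds $k^d-1$ cells, and adds $k^{d-1}-1$ facets for each side of
the box that lies on the boundary. We proceed in three steps.
\begin{itemize}
\item Atypical subdivisions occur only near the two ends of the piece of
  curve, so there are $O(M)$ of them. They go into an error term.
\item The boxes with at least $c$ boundary sides essentially form a tree
  $T_c$, and the surface is proportional to $\sum_{c=1}^d|T\cap T_c|$. The
  trees $T_c$ are nested, so a single tree $T$ of a given size maximises all
  the terms at once.
\item The sizes of the trees $T_c$ have different orders of magnitude. Hence
  only one term matters when we choose the region.
\end{itemize}

\section{Grids, shapes and space-filling curves}\label{sec:grids}

We fix integers $k\ge2$ and $d\ge2$.\footnote{For $d=1$ a partition of a
continuous curve is an interval with two facets, and $\rho=0$, so there is
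nothing to prove.} Constants in $O(\cdot)$ depend only on $k$ and $d$. We
write $f\ll g$ if $f/g\to0$, and $f\sim g$ if $f/g\to1$, as $M\to\infty$.

\subsection{Boxes and grids}

The cube $\HH=[0,1]^d$ is the \emph{box} of depth $0$. \emph{Subdividing} a
box of depth $l$ replaces it by $k^d$ congruent closed cubes, its children,
which are boxes of depth $l+1$. A \emph{side} of a box is one of its $2d$
faces of dimension $d-1$. Two boxes of equal depth that share a side are
\emph{neighbours}.

A \emph{tree} is a finite set of boxes that is closed under taking parents.
Starting from $\{\HH\}$ and subdividing the members of a tree $T$ in order of
depth produces a \emph{grid} $G_T$, whose members are called \emph{cells}. A
box that is not in $T$ lies within a single cell. For a finite set $X$ of
boxes, $T(X)$ is the tree of all boxes that strictly contain a member of $X$.

\subsection{Partitions, volume and surface}

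A \emph{space-filling curve} $\Phi$ orders the children of every box, and so
orders the cells of every grid depth-first. It is \emph{continuous} if
consecutive cells always meet in a set of dimension $d-1$. The curves of
\cite{GW} are the continuous ones; we fix an arbitrary $\Phi$.

A \emph{partition} $P$ is a nonempty set of consecutive cells of a grid. Its
depth is the largest depth of its cells. A \emph{facet} of $P$ is an
inclusion-minimal member of the set of all sides of cells of $G_{T(P)}$ that
lies in exactly one cell of $P$. As in \cite{GW}, the \emph{discrete volume}
is $\dv(P)=|P|$, the \emph{discrete surface} $\ds(P)$ is the number of
facets, and $\dr(P)=\ds(P)/\dv(P)$.

\subsection{Shapes and classes}

The \emph{shape} of a partition is the union of its cells. (In \cite{GW} this
set is represented by its maximal boxes.) The shapes of partitions of depth
at most $M$ are the nonempty unions of consecutive boxes of depth $M$. We
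denote their family by $\Sh_M$.

Fix $M\ge1$ and $Q\in\Sh_M$. A box is \emph{inner} if it lies in $Q$,
\emph{outer} if its interior misses $Q$, and \emph{cut} otherwise. The cut
boxes have depth less than $M$ and form a tree $C$. A side of an inner box is
\emph{exposed} if it lies on the boundary of $\HH$ or the neighbour across it
is outer. The \emph{class} of an inner box is its number of exposed sides,
and all other boxes have class $0$. For $0\le c\le d$, let
\[
  \Theta_c:=\{x \text{ inner}: \depth(x)=M,\ \class(x)\ge c\},
  \qquad T_c:=C\cup T(\Theta_c).
\]
Then $C\subseteq T_d\subseteq\dots\subseteq T_0$, and $T_0$ consists of all
boxes of depth less than $M$ that are not outer.

\begin{lemma}\label{lem:trees}
There are at most two cut boxes of each depth, so $|C|\le2M$. The map
$P\mapsto T(P)$ is a bijection from the partitions of shape $Q$ and depth at
most $M$ onto the trees $T$ with $C\subseteq T\subseteq T_0$. Its inverse
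sends $T$ to the set of inner cells of $G_T$.
\end{lemma}

\begin{proof}
Both $Q$ and a cut box are runs of consecutive boxes of depth $M$. They
overlap and the cut box does not lie in $Q$, so it contains the first or the
last box of $Q$. This gives the first claim.

Let $P$ have shape $Q$ and depth at most $M$. A cut box overlaps a cell of
$P$ without lying in it, and so strictly contains it. Hence
$C\subseteq T(P)\subseteq T_0$, and $P$ is the set of inner cells of
$G_{T(P)}$. Conversely, if $C\subseteq T\subseteq T_0$, then $G_T$ has no cut
cell, so its inner cells form a partition $P$ of shape $Q$ and depth at most
$M$. No member of $T$ is outer, so each strictly contains a cell of $P$, and
$T=T(P)$.
\end{proof}

The partition with tree $T_c$ is the coarsest one of shape $Q$ that contains
$\Theta_c$. It is called \emph{shape-class-regular} in \cite{GW}. We denote
its volume by $V_c(Q,M)$ and define the \emph{thresholds}
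\[
  V_c(\Phi,M):=\max_{Q\in\Sh_M}V_c(Q,M)\quad(0\le c\le d),
  \qquad V_{d+1}(\Phi,M):=M.
\]
Clearly $V_0(Q,M)\ge\dots\ge V_d(Q,M)$ and $V_0(\Phi,M)=k^{dM}$.

\begin{remark}\label{rem:class}
The thresholds involve only the classes of the cells of the partition
$\Theta_0$, and for these our class is the number of facets of the cell. In
\cite[Section 4]{GW} the class is introduced as the largest codimension of a
face that lies in no other cell. When the thresholds are defined and computed
in \cite[Section 5]{GW}, this number is taken to equal the number of facets
throughout $\Theta_0$. The two can differ where a shape touches itself
diagonally. The number of facets is then the right choice:
Appendix~\ref{sec:appendix} shows that the theorem can be false with the
other one.
\end{remark}

\section{Counting subdivisions}\label{sec:count}

\begin{rationale}
The shape of a worst partition may change with $M$, so our error terms must
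not depend on the shape. We achieve this by charging every error to a cut
box.
\end{rationale}

\begin{theorem}\label{th:count}
Let $P$ be a partition of shape $Q$ and depth at most $M$, and let $T=T(P)$.
Then
\begin{align*}
  \dv(P)&=(k^d-1)\,|T|+O(M),\\
  \ds(P)&=(k^{d-1}-1)\sum_{c=1}^d|T\cap T_c|+O(M).
\end{align*}
\end{theorem}

In particular,
\begin{equation}\label{eq:Vc}
  V_c(Q,M)=(k^d-1)\,|T_c|+O(M).
\end{equation}
For the proof, call a box of $T_0$ \emph{ordinary} if it has an inner parent
and no cut neighbour. Every other box of $T_0$ is $\HH$, a child of a cut box
or a neighbour of a cut box. Thus \emph{all but $O(M)$ boxes of $T_0$ are
ordinary}.

\begin{lemma}\label{lem:ordinary}
Let $v$ be ordinary and let $u\subseteq v$ be a box.
\begin{itemize}
\item[(a)] No two exposed sides of $v$ are parallel.
\item[(b)] The class of $u$ is the number of exposed sides of $v$ that $u$
  touches.
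\item[(c)] If $\depth(u)<M$, then $u\in T_c$ if and only if $\class(u)\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Of two parallel sides of $v$, at least one is shared with a sibling, and
siblings of $v$ are inner.

(b) A neighbour of $u$ lies in $v$ or in a neighbour of $v$, and each
neighbour of $v$ is inner or outer. So a side of $u$ is exposed exactly when
it lies in an exposed side of $v$.

(c) By (a), some box of depth $M$ in a corner of $u$ touches all the exposed
sides of $v$ that $u$ touches. By (b), the largest class of a box of depth
$M$ in $u$ is therefore $\class(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
\emph{Step 1: From facets to cells.} We claim that a side $s$ of a cell
$g\in P$ is a facet if and only if it is exposed. If $s$ lies on the boundary
of $\HH$, it is both. Otherwise let $u$ be the neighbour across $s$. If
$u\in T$, then $s$ is not minimal and $u$ is not outer, so $s$ is neither. If
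$u\notin T$, then $u$ lies in a single cell $h$ of $G_T$, and both properties
amount to $h\notin P$.

Every remaining facet is a side of an outer cell of $G_T$. The parent of such
a cell is in $T$ and is not inner, so it is cut. There are thus at most
$2dk^d|C|$ remaining facets, and
\[
  \ds(P)=\sum_{g\in P}\class(g)+O(M).
\]

\emph{Step 2: From cells to subdivisions.} For any function $f$ on boxes,
telescoping gives
\[
  \sum_{g\in G_T}f(g)=f(\HH)+\sum_{v\in T}
  \Bigl[\,\sum_{u\text{ child of }v}f(u)-f(v)\Bigr].
\]
Take for $f$ first the indicator function of the inner boxes, and then the
class. The left side is $\dv(P)$ in the first case and $\ds(P)+O(M)$ in the
second. Every bracket is $O(1)$, so the boxes that are not ordinary
contribute $O(M)$. For ordinary $v$, the first bracket is $k^d-1$. Each side
of $v$ is touched by $k^{d-1}$ children, so by Lemma~\ref{lem:ordinary} the
second bracket is
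\[
  (k^{d-1}-1)\,\class(v)=(k^{d-1}-1)\,\bigl|\{c:1\le c\le d,\ v\in T_c\}\bigr|.
\]
Summing over $v\in T$ gives both formulas.
\end{proof}

\begin{example}
Let $k=d=2$ and $Q=\HH$, and refine $M$ times at one corner. Then $|T|=M$ and
$T\subseteq T_2\subseteq T_1$, so the main terms are $3M$ and $2M$. The exact
values are $\dv=3M+1$ and $\ds=2M+6$.
\end{example}

\section{Shape-class-regular partitions}\label{sec:thresholds}

For each $M$ and $0\le c\le d$, choose a shape $Q_c\in\Sh_M$ with
$V_c(Q_c,M)=V_c(\Phi,M)$. The following theorem is all that we need to know
about the thresholds. It rests on two lemmas.

\begin{theorem}\label{th:separate}
For $1\le c\le d$ we have $M\ll V_c(\Phi,M)\ll V_{c-1}(Q_c,M)$. In
particular, $V_{d+1}(\Phi,M)\ll V_d(\Phi,M)\ll\dots\ll V_0(\Phi,M)$.
\end{theorem}

\begin{lemma}\label{lem:corners}
$V_d(\Phi,M)\ge(k^d-1)M^2/4-O(M)$.
\end{lemma}

\begin{proof}
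Let $b_0=\HH$, and let $q_n$ and $b_n$ be the first and second child of
$b_{n-1}$. The set $U_n=q_1\cup\dots\cup q_n$ consists of everything that
precedes $b_n$, so it is a shape. A \emph{corner} of $U_n$ is a vertex of one
of $q_1,\dots,q_n$ that lies in none of the others. We show that $U_{n+1}$
has more corners than $U_n$.

If $q_{n+1}$ contains no corner of $U_n$, then no corner is lost. Some vertex
of $q_{n+1}$ lies in the interior of $b_n$, and it is a new corner.

Suppose instead that $q_{n+1}$ contains a corner $p\in q_i$ of $U_n$. All
vertices of $q_1,\dots,q_n$ lie in $k^{-n}\mathbb{Z}^d$. So the other corners
of $U_n$, and the boxes $q_j$ with $j\le n$ and $j\ne i$, are at
$\ell^\infty$-distance at least $k^{-n}$ from $p$, and they miss $q_{n+1}$.
Hence only $p$ is lost, and $q_{n+1}\cap U_n=q_{n+1}\cap q_i$ lies in one
side of $q_{n+1}$. The $2^{d-1}\ge2$ vertices of the opposite side are new
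corners.

Thus $U_n$ has at least $n$ corners. Take $n=\lfloor M/2\rfloor$ and $Q=U_n$.
A corner lies in exactly one inner box of depth $M$, and the $d$ sides of
that box through the corner are exposed. Its ancestors of depths
$n+1,\dots,M-1$ therefore belong to $T_d$, and they are too small to contain
a second corner. So $|T_d|\ge n(M-n-1)$, and \eqref{eq:Vc} gives the result.
\end{proof}

\begin{lemma}\label{lem:growth}
For every $\lambda>0$ there is a constant $K=K(\lambda,k,d)$ such that
$\lambda|T_c|\le|T_{c-1}|+KM$ for all $M$, all $Q\in\Sh_M$ and all
$1\le c\le d$.
\end{lemma}

\begin{proof}
Consider the ordinary boxes $r$ that are maximal under inclusion. Their
parents lie in $T_0$ and are not ordinary, so there are $O(M)$ such $r$. They
do not overlap, and all but $O(M)$ boxes of $T_0$ lie in one of them. Let
$t_j$ be the number of boxes of $T_j$ that lie in a given $r$. It suffices to
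bound $\lambda t_c-t_{c-1}$ from above by a constant.

We apply Lemma~\ref{lem:ordinary} to $r$. If $\class(r)<c$, then $t_c=0$.
Otherwise put $h=M-1-\depth(r)$. Among the boxes $i$ levels below $r$,
exactly $k^{(d-j)i}$ touch $j$ given exposed sides of $r$. Hence
\begin{equation}\label{eq:t}
  t_c\le2^d(h+1)k^{(d-c)h},\qquad t_{c-1}\ge k^{(d-c+1)h}.
\end{equation}
So $\lambda t_c-t_{c-1}\le k^{(d-c)h}\bigl(2^d\lambda(h+1)-k^h\bigr)$. This
is negative for all large $h$, and is therefore bounded above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:separate}]
Lemma~\ref{lem:corners} gives $V_c(\Phi,M)\ge V_d(\Phi,M)\gg M$. By
Lemma~\ref{lem:growth} and \eqref{eq:Vc}, it follows that
$V_{c-1}(Q_c,M)\ge(\lambda-o(1))\,V_c(\Phi,M)$ for every fixed $\lambda$.
\end{proof}

\section{Maximum surface-to-volume ratio}\label{sec:main}

Let $V=V(M)$ be a positive function. Call a sequence of partitions $(P_M)$
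\emph{admissible} if $P_M$ has depth $M$ and $\dv(P_M)\sim V(M)$. Following
\cite{GW}, let $R_\Phi(V)$ be the supremum of $\lim_{M\to\infty}\dr(P_M)$
over the admissible sequences for which the limit exists.

\begin{theorem}[Maximum surface-to-volume ratio]\label{th:main}
Suppose that $V(M)\gg M$ and that $V(M)\le k^{dM}$ for large $M$. Put
\[
  F(M):=\rho\sum_{j=1}^d\min\Bigl\{1,\frac{V_j(\Phi,M)}{V(M)}\Bigr\}.
\]
Every admissible sequence satisfies $\dr(P_M)\le F(M)+o(1)$, and some
admissible sequence satisfies $\dr(P_M)=F(M)+o(1)$. In particular,
\begin{equation}\label{eq:GW}
  R_\Phi(V)=
  \begin{cases}
    c\rho
      &\text{if } V_{c+1}(\Phi,M)\ll V(M)\le V_c(\Phi,M),\ 0\le c\le d,\\[2pt]
    \bigl(c-1+\frac1\alpha\bigr)\rho
      &\text{if } V(M)=\alpha V_c(\Phi,M),\ 1<\alpha<\infty,\ 1\le c\le d.
  \end{cases}
\end{equation}
\end{theorem}

Formula \eqref{eq:GW} is Theorem 6.1 of \cite{GW}. Its second case is void
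for $c=0$, since no partition of depth $M$ has more than $V_0(\Phi,M)$ cells.
We first solve the problem for a single shape $Q\in\Sh_M$. Let
\[
  f_Q(V):=\rho\sum_{j=1}^d\min\{V,V_j(Q,M)\}.
\]

\begin{lemma}\label{lem:shape}
Every partition $P$ of shape $Q$ and depth at most $M$ has
$\ds(P)\le f_Q(\dv(P))+O(M)$. For every real $V$ with $0\le V\le V_0(Q,M)$,
some partition $P$ of shape $Q$ and depth exactly $M$ has $\dv(P)=V+O(M)$ and
$\ds(P)=f_Q(V)+O(M)$.
\end{lemma}

\begin{proof}
The upper bound follows from Theorem~\ref{th:count}, \eqref{eq:Vc} and
\begin{equation}\label{eq:min}
  |T\cap T_j|\le\min\{|T|,|T_j|\}.
\end{equation}
To attain it, let $x$ be an inner box of depth $M$ whose centre has the
largest coordinate sum. Its $d$ upper sides are exposed, so
$C\cup T(\{x\})\subseteq T_d$. Start from this tree, whose partition has
depth $M$ and volume $O(M)$. Add the missing boxes of $T_d$ one at a time in
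order of depth, then those of $T_{d-1}$, and so on up to $T_0$. By
Lemma~\ref{lem:trees}, each stage is the tree of a partition of shape $Q$ and
depth $M$, and each step adds $k^d-1$ cells. Stop as soon as the volume is at
least $V$. For every $j$, the resulting tree contains $T_j$ or is contained
in it, so \eqref{eq:min} is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $V_j=V_j(\Phi,M)$. The upper bound follows from Lemma~\ref{lem:shape},
because $V_j(Q,M)\le V_j$ for every $Q\in\Sh_M$ and $\dv(P_M)\sim V\gg M$.

For the lower bound, let $\lambda=\min_{1\le c\le d}V_{c-1}(Q_c,M)/V_c$. Then
$\lambda\ge1$, and $\lambda\to\infty$ by Theorem~\ref{th:separate}. For each
large $M$, let $c\in\{0,\dots,d\}$ be the largest index with
$V\le\lambda V_c$. It exists because $V\le V_0$. The shape $Q=Q_c$ satisfies
\[
  V_j(Q,M)\ge\lambda V_c\ge V\quad(j<c),\qquad V_c(Q,M)=V_c,
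\]
while $V_j<V/\lambda$ for $c<j\le d$. Hence $V\le V_0(Q,M)$. Moreover, the
sums defining $f_Q(V)/V$ and $F(M)$ agree in the terms $j\le c$, and their
other terms are $o(1)$. Lemma~\ref{lem:shape} now provides an admissible
sequence with $\dr(P_M)=F(M)+o(1)$.

It remains to deduce \eqref{eq:GW}. By Theorem~\ref{th:separate}, the
hypotheses on $V$ hold in both cases, and the terms $\min\{1,V_j/V\}$ with
$j>c$ tend to $0$. In the first case the other $c$ terms equal $1$. In the
second case the term $j=c$ equals $1/\alpha$, and the $c-1$ terms with $j<c$
equal $1$ for large $M$.
\end{proof}

\begin{remark}
In \cite{GW} the maximum defining $V_c(\Phi,M)$ omits some shapes of depth
exactly $M$, so it ranges over a family between $\Sh_{M-1}$ and $\Sh_M$. This
makes no difference. Adding to $Q\in\Sh_M$ its at most two cut boxes of depth
$M-1$ gives a shape in $\Sh_{M-1}$. This alters $\Theta_c$ by $O(1)$ boxes,
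and hence $|T_c|$ by $O(M)$. The two versions of $V_c(\Phi,M)$ thus differ by
$O(M)$, which is a factor $1+o(1)$ by Theorem~\ref{th:separate}. So $F(M)$
changes by $o(1)$, and Theorem~\ref{th:main} holds verbatim for either
version.
\end{remark}

\section{Conclusion, discussion and outlook}\label{sec:conclusion}

The staircase \eqref{eq:GW} is a sum of $d$ truncated terms, one for each
positive class. Its proof uses only that the curve is a depth-first order, so
it applies unchanged to discontinuous orders such as the Lebesgue curve.
Lemma~\ref{lem:shape} also gives the worst surface for each individual shape,
with an additive error $O(M)$ that depends on neither the shape nor the
curve.

We have not evaluated the thresholds, because the theorem does not require
it. Their growth is studied in \cite[Section 5]{GW}. Our method does not
determine the worst ratio for volumes of order $M$, which \eqref{eq:GW}
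excludes as well. In that range the boxes near the two ends of a partition
can contribute to the leading term and would have to be counted individually.

\appendix
\section{The two descriptions of the class}\label{sec:appendix}

We justify Remark~\ref{rem:class}. Let $d=3$, and call an edge of an inner
box of depth $M$ \emph{private} if it lies in no other inner box of depth
$M$. If the class is defined through codimensions of faces, then $\Theta_2$
is replaced by the set of boxes with a private edge. Denote the resulting
tree and threshold by $T_2'$ and $V_2'(\Phi,M)$. With this threshold,
\eqref{eq:GW} would predict $R_\Phi(V)=5\rho/3$ for
$V=\frac32V_2'(\Phi,M)$.

\begin{proposition}
Let $d=3$ and let $k$ be a sufficiently large power of two. There is a
continuous SFC $\Phi$ such that $R_\Phi(V)=2\rho$ for
$V(M)=\frac32V_2'(\Phi,M)$.
\end{proposition}

\begin{proof}
In this proof, the constants in $O(k^2)$ are absolute.

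\emph{The curve.} Index the boxes of depth one by
$(x,y,z)\in\{0,\dots,k-1\}^3$. Give the column $(x,y)$ the colour
$\epsilon_x\epsilon_y$, where
$(\epsilon_0,\epsilon_1,\dots)=(0,1,1,0,0,1,1,0,\dots)$. Group the columns
into $k^2/4$ towers of cross-section $2\times2$, each having one column of
each colour. Visit the towers row by row in serpentine order, alternately
upwards and downwards. Two consecutive towers form two lines of four columns,
each coloured in a pattern $ABBA$. At the turn between the towers, join the
$B$ columns in the second-last layer and join the $A$ columns through the
four boxes of the last layer. This covers the cube by four disjoint paths,
one for each colour. Traverse path $00$ without its first box, then path $01$
backwards, then the omitted box, then path $10$, and finally path $11$
backwards. Consecutive boxes in this order are neighbours.

Butz's three-dimensional Hilbert curve is continuous in our sense and runs
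between the two ends of an edge of the cube \cite{Butz,H1,H2}. Place a copy
in each box of depth one, reading $\log_2k$ of its levels as one level. Given
a vertex of a cube, every side contains a vertex joined to it by an edge. So
each copy can start where its predecessor ends, and end on the side shared
with the next box. The resulting SFC $\Phi$ is continuous.

\emph{A large tree $T_2$.} Put $w=k^{M-1}/(k-1)$. An edge of a box of depth
$l\le M$ is touched by $(k^{M-l}-1)/(k-1)\le k^{1-l}w$ of its sub-boxes of
depth less than $M$. Take the shape formed by the paths $01$ and $10$ and the
box between them. In every tower and every layer except the top and the
bottom one, it has two boxes with two exposed sides that meet on the axis of
the tower. For this shape, therefore, $|T_2|\ge\frac12k^2(k-2)(w-1)$.

\emph{All trees $T_2'$ are small.} Let $Q\in\Sh_M$. Every private edge lies
on an edge of a maximal inner box, and we call the latter edge \emph{active}.
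Every box of $T_2'\setminus C$ lies in a maximal inner box and touches one of
its active edges. By Lemma~\ref{lem:trees} there are at most $2k^3$ maximal
inner boxes of each depth. So those of depth other than one contribute
$O(k^2)w$ boxes to $T_2'$.

Mark the rows of towers that contain the first or the last depth-$M$ box of
$Q$. Among the boxes of depth one, set aside those in the top two or bottom
two layers, in an outermost tower, in a marked row, or in a row next to a
marked row. These are $O(k^2)$ boxes. Any other inner box $q$ of depth one
has four neighbours of its own colour: above, below, and in two adjacent
towers. The curve joins $q$ to each of them without entering a marked row, so
they are inner. The only edge of $q$ that can be active is thus the one on
the axis of its tower. If it is active, then $q$ is the only inner box in its
layer of that tower. This leaves at most $k^3/4$ active edges, and
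\[
  |T_2'|\le\bigl(\tfrac14k^3+O(k^2)\bigr)w+2M.
\]

\emph{Conclusion.} Fix a large $k$. The two bounds and Theorem~\ref{th:count}
give $V(M)\le V_2(\Phi,M)$ for all large $M$. The shape $\HH$ shows that
$V(M)\ge k^M$. Summing \eqref{eq:t} with $c=d$ over the maximal ordinary
boxes gives $V_3(\Phi,M)=O(M^2)\ll V(M)$. Theorem~\ref{th:main} now yields
$R_\Phi(V)=2\rho$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Bader}
M.~Bader, \emph{Space-Filling Curves: An Introduction with Applications in
Scientific Computing}, Springer, 2013.

\bibitem{Butz}
A.~R. Butz, \emph{Alternative algorithm for Hilbert's space-filling curve},
IEEE Trans. Comput., C-20 (1971), pp.~424--426.

\bibitem{GW}
M.~Gadouleau and T.~Weinzierl, \emph{The maximum discrete surface-to-volume
ratio of space-filling curve partitions}, arXiv:2106.12856, 2021.

\bibitem{H1}
H.~Haverkort, \emph{Harmonious Hilbert curves and other extradimensional
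space-filling curves}, arXiv:1211.0175, 2012.

\bibitem{H2}
H.~Haverkort, \emph{Sixteen space-filling curves and traversals for
$d$-dimensional cubes and simplices}, arXiv:1711.04473, 2017.

\bibitem{HW}
J.~Hungersh\"ofer and J.-M. Wierum, \emph{On the quality of partitions based
on space-filling curves}, in Computational Science -- ICCS 2002, Lecture
Notes in Comput. Sci. 2331, Springer, 2002, pp.~36--45.

\bibitem{Z1}
G.~Zumbusch, \emph{On the quality of space-filling curve induced partitions},
Z. Angew. Math. Mech., 81 (2001), Suppl.~1, pp.~25--28.

\bibitem{Z2}
G.~Zumbusch, \emph{Load balancing for adaptively refined grids}, Report 722,
SFB 256, Universit\"at Bonn, 2001.

\end{thebibliography}

\end{document}
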